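\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\rho}{\varrho}
\newcommand\E{{\mathbb E}}
\newcommand\U{{\mathcal U}}
\newcommand\B{{\mathcal B}}

\begin{document}
\title{Fictitious Play in Bimatrix Games: random dithering and intermingled basins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Strien and Sparrow found a periodic orbit of fictitious play near which
the players dither in a way that suggests a random walk. We prove, for a
general class of such orbits, that the logarithm of the amplitude of the
dithering does follow a random walk, and we compute its drift from the
payoffs. The orbit attracts a set of positive measure exactly when the drift
is negative, even if it is Lyapunov unstable. This happens in
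Rock-Paper-Scissors when a loss costs twice what a win pays. We then construct
an open set of two player games in which fictitious play almost surely settles
on one of $k$ cycles, and every open set of initial beliefs (away from the
boundary) leads to each of the cycles with positive probability. In these
games no finite precision in the initial beliefs determines which strategies
will survive.
\end{abstract}

\section{Introduction}

This paper asks whether the long run outcome of fictitious play can be
predicted from approximate knowledge of the initial beliefs. We show that for
an open set of two player games it cannot.

Let $(A,B)$ be a bimatrix game and let $\Sigma=\Sigma_A\times\Sigma_B$ be the
product of the two simplices of mixed strategies. We call points of $\Sigma$
beliefs. Continuous time fictitious play is the differential inclusion
\begin{equation}\label{eq:fp}
\frac{dp^A}{ds}\in\frac1s\big(BR_A(p^B)-p^A\big),\qquad
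\frac{dp^B}{ds}\in\frac1s\big(BR_B(p^A)-p^B\big),\qquad s\ge1,
\end{equation}
where $BR_A,BR_B$ are the best response correspondences. An orbit is called
periodic if it is periodic in $\log s$.

Shapley \cite{Sh} showed that fictitious play can approach a cycle.
Cowan \cite{Co} and van Strien and Sparrow \cite{vSS} showed that it can
contain subshifts. The mechanism in \cite{vSS} is a periodic orbit of
\emph{jitter type}, found in \cite{SSH}, along which both players are always
indifferent between two strategies. Near it they switch back and forth very
often, and the amplitude of this dithering can rise and fall in many
prescribed ways. That result constructs particular orbits. It does not say
what an orbit chosen at random will do, or whether the jitter orbit affects
the fate of a set of positive measure. These are the questions we answer.

\subsection{Intermingled Basins}

Let $\Sigma(p_0)$ be the set of beliefs all of whose coordinates exceed $p_0$.
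Our main result is the following.

\begin{theo}[The outcome of learning is unpredictable]\label{thm:main}
For each $k\ge2$ there is an $N$ with the following property. For each
$p_0\in(0,1/N)$ there is a non-empty open set of $N\times N$ bimatrix games,
each of which has periodic orbits $\Gamma_1,\dots,\Gamma_k$ such that
\begin{itemize}
\item no two of the $\Gamma_m$ use a common pure strategy;
\item Lebesgue almost every belief in $\Sigma(p_0)$ has a unique orbit, and
this orbit converges to one of the $\Gamma_m$;
\item every non-empty open subset of $\Sigma(p_0)$ meets the basin of
\emph{every} $\Gamma_m$ in a set of positive measure.
\end{itemize}
\end{theo}

This is stronger than sensitive dependence on initial conditions. A chaotic
learning process may still have predictable time averages, as stressed in
\cite{BCFMP}. Here even the set of strategies which are used in the long run is
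unpredictable. So are the payoffs. Adding to a player's payoff a function of
the opponent's strategy does not change (\ref{eq:fp}), and in this way the
payoffs along different $\Gamma_m$ can be made as far apart as we like.

\subsection{The Drift of a Jitter Cycle}

In Section~\ref{s:basic} we define \emph{jitter cycles} in arbitrary bimatrix
games. These are polygons along each side of which the players mix in a
$2\times2$ subgame of matching pennies type, and they persist under
perturbation of the payoffs. A jitter cycle with $d$ sides comes with a number
$\Lambda>1$, the factor by which $s$ grows in one lap, and with positive
piecewise affine functions $c_1,\dots,c_d$ on $[0,1]$, which can be read off
from the payoffs. We define its \emph{drift} and variance by
\begin{equation}\label{eq:drift}
\chi=\sum_{n=1}^d\int_0^1\log c_n-\log\Lambda,\qquad
\varsigma^2=\sum_{n=1}^d\operatorname{Var}(\log c_n)>0 .
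\end{equation}

\begin{theo}[The drift decides attraction]\label{thm:drift}
Let $\Gamma$ be a jitter cycle and $\U$ a sufficiently small neighbourhood of
it. Let $\B$ be its local basin, the set of beliefs whose orbits stay in $\U$
and converge to $\Gamma$.
\begin{itemize}
\item[(a)] If $\chi<0$, then $\B$ has Lebesgue density one at each point of
$\Gamma$ other than the corners. Almost every orbit which stays in $\U$
converges to $\Gamma$, and the number $N_j$ of switches in its $j$-th lap
satisfies
\[
\limsup_{j\to\infty}\ \pm\frac{\log N_j+j\chi}{\sqrt{2\varsigma^2j\log\log j}}=1 .
\]
\item[(b)] If $\chi\ge0$, then $\B$ has measure zero.
\item[(c)] If $\prod_n\max c_n>\Lambda$, then $\B$ is nowhere dense and
$\Gamma$ is Lyapunov unstable.
\end{itemize}
\end{theo}

Cases (a) and (c) can occur together. Then $\Gamma$ is unstable, but is an
attractor in the sense of Milnor \cite{Mi}. The tests for the stability of
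cyclic play in \cite{Ro,KS,BP} concern a fixed periodic sequence of pure
strategy pairs, and reduce to the spectrum of a matrix. They do not detect
these attractors, because the number of switches per lap is unbounded.

\subsection{Rock-Paper-Scissors}

Such attractors occur in very familiar games. Take
\begin{equation}\label{eq:rps}
A=B^{T}=\left(\begin{array}{rrr}0&-2&1\\1&0&-2\\-2&1&0\end{array}\right).
\end{equation}
In the one population version of this game, best response dynamics spirals out
to a triangle \cite{GH}. Two players with different beliefs can do something
else.

\begin{theo}[An unstable hexagon which attracts]\label{thm:rps}
The game (\ref{eq:rps}) has a hexagonal jitter cycle to which both (a) and (c)
of Theorem~\ref{thm:drift} apply, and so does every nearby bimatrix game. For
(\ref{eq:rps}), almost every orbit in the local basin makes
$s^{\gamma+o(1)}$ switches up to time $s$, where
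\[
\gamma=1-\frac{171\log2-34\log3-70}{70\log(5/4)}=0.284\ldots
\]
\end{theo}

By comparison, an orbit which approaches Shapley's cycle makes $O(\log s)$
switches.

\subsection{The idea of the proof and some general comments}

Two geometric facts come from \cite{vSS}. Dithering orbits wind around
quadrilaterals, which change shape at each corner of the cycle, and the number
of turns is inversely proportional to the size of the quadrilateral. (See
\cite{vS} for the zero-sum case. As reported in \cite{vSS}, Berger \cite{Be}
had already found a hexagon of this kind in symmetric games.)

So at each corner the amplitude is multiplied by a factor which depends on the
phase, and the twist along the next side randomises the phase. To make this
rigorous we follow Lebesgue measure along expanding curves. This is the method
of standard pairs and growth lemmas of Chernov and Dolgopyat \cite{CD}, which
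is elementary here because straight segments stay straight. A similar
multiplicative random walk occurs in Fermi acceleration \cite{GRST,Zh}.

For Theorem~\ref{thm:main} we take $k$ copies of a jitter cycle with negative
drift. We add a strategy which becomes a best response when the amplitude gets
too large, and which sends the players to the next copy with a very small
amplitude. In each copy the random walk will probably drift down for ever, but
it may also climb. Intermingled basins were discovered by Alexander, Yorke, You
and Kan \cite{AYYK} and by Kan \cite{Ka}, and the principle of a negative
average rate with positive fluctuations is theirs. As far as we know, neither
intermingled basins nor unstable attractors have previously been shown to exist
for fictitious play.

\section{Basic results on jitter cycles}\label{s:basic}

We work with cumulative play $z=(x,y)=s\cdot(p^A,p^B)$. Thus $s=\sum x_i=\sum y_j$
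is a linear function of the state $z$, and the belief is $\hat z=z/s$. We call
$\pi_i=(Ay)_i$ and $\pi_j=(xB)_j$ the \emph{scores} of row $i$ and column $j$.
By (\ref{eq:fp}), the velocity $\dot z=dz/ds$ is the pair of pure strategies
with the highest scores. The system commutes with scaling of $z$. We write
$C$ for constants which may change from line to line, and $f\asymp g$ if
$C^{-1}\le |f/g|\le C$.

\subsection{Dithering in a $2\times2$ subgame}

Let $G$ be a $2\times2$ subgame of matching pennies type, so that strict
better responses cycle through its four strategy pairs. Let $w$ be its mixed
equilibrium. Let $a$ be the difference between the scores of its rows and $b$
the difference between those of its columns. For a strategy $i$ of $G$, let
$\Delta_i>0$ be the absolute difference between what the opponent's two
strategies earn against $i$.

While the pair $(i,j)$ is played, $|a|$ changes at rate $\Delta_j$ and $|b|$
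at rate $\Delta_i$, one increasing and the other decreasing. Hence the
\emph{amplitude}
\[
H=\Delta_i|a|+\Delta_j|b|
\]
is constant as long as play remains in $G$. If $H=h>0$, the pair $(i,j)$ is
played for a time $h/(\Delta_i\Delta_j)$ in each round. So a round takes a time
$\tau h$ for a constant $\tau$, and a fraction $w_iw_j$ of it is spent at $(i,j)$.

A vector supported on $G$ is determined by $(s,a,b)$, and $w$ corresponds to
$(1,0,0)$. It follows that after a time $t$ the state is
\begin{equation}\label{eq:leg}
z(t)=\zeta+tw+h\,\Pi\Big(\theta+\frac{t}{\tau h}\Big).
\end{equation}
Here $a(\zeta)=b(\zeta)=0$, and $\Pi$ is a $1$-periodic parametrisation of the
quadrilateral $\{s=0,H=1\}$ of vectors supported on $G$, with
$\Pi'=\tau(\dot z-w)$. On each quadrant of $(a,b)$, the quantities $\zeta$, $h$
and $h\theta$ are linear functions of $z(0)$.

\subsection{Definition of a jitter cycle}

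Let $G_n$, $n\in\mathbb Z/d$, be distinct subgames as above, with equilibria
$w_n$ and amplitudes $H_n$. They form a \emph{jitter cycle} if the following
four conditions hold.

\begin{itemize}
\item[(J1)] $G_{n+1}$ is obtained from $G_n$ by replacing one strategy. The new
strategy earns strictly more than the old one against both of the opponent's
strategies in $G_n$.
\item[(J2)] There are beliefs $e_n$ and numbers $\lambda_n>1$ with
$\lambda_ne_n=e_{n-1}+(\lambda_n-1)w_n$. The pure best responses at $e_n$ are
exactly the five strategies of $G_n\cup G_{n+1}$.
\end{itemize}
The polygon $\Gamma$ with corners $e_n$ is then a periodic orbit. We call
$[e_{n-1},e_n]$ its $n$-th \emph{leg} and put $\Lambda=\prod\lambda_n$. Let $g_n$ be
the score of the new strategy minus that of the old one. Put $Z_n=\{g_n=0\}$ and
$W_n=Z_n\cap\{a=b=0\}$; on $Z_n$ the coordinates $(a,b)$ of $G_n$ and $G_{n+1}$
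agree. Let $M_n$ be the projection onto $Z_n$ along $w_n$. It maps $W_{n-1}$ to
$W_n$, and $e_{n-1}$ to $\lambda_ne_n$.
\begin{itemize}
\item[(J3)] $\Lambda$ is a simple eigenvalue of $M_d\cdots M_1|W_0$, and all
other eigenvalues have smaller modulus.
\end{itemize}
For a strategy $i$ of $G_n$, let $\xi_i$ be the factor by which $\Delta_i$
changes from $G_n$ to $G_{n+1}$, the new strategy being identified with the one
it replaces.
\begin{itemize}
\item[(J4)] $\xi_i\ne\xi_j$ for each row $i$ and column $j$ of each $G_n$.
\end{itemize}

These conditions are open in the space of games. Indeed, the eigenvector in
(J3) moves continuously, it remains a positive combination of the $w_n$, and
the other requirements are strict inequalities.

\subsection{The first entry maps}

Consider an orbit near $\Gamma$. Away from the corners only the strategies of
one $G_n$ can be best responses. Near $e_n$ only those of $G_n\cup G_{n+1}$ can,
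and $g_n$ is strictly increasing by (J1). So the orbit is unique, and play
passes from $G_n$ to $G_{n+1}$ at a single point $z_n\in Z_n$. Put
$s_n=s(z_n)$, let $h_n$ be the amplitude along leg $n$, and put
\[
\rho_n=h_n/s_n .
\]
The number of switches along leg $n$ is $\asymp1/\rho_n$.

\begin{lem}\label{l:entry}
For an orbit (\ref{eq:leg}) along leg $n$, define the \emph{phase}
\begin{equation}\label{eq:phase}
\Phi_n=\theta-\frac{g_n(\zeta)}{\tau h\,g_n(w_n)} .
\end{equation}
There are continuous $1$-periodic functions $V_n$ and $c_n$ such that
\begin{equation}\label{eq:entry}
z_n=M_n\zeta+h_nV_n(\Phi_n),\qquad h_{n+1}=h_n\,c_n(\Phi_n).
\end{equation}
A period consists of four intervals, one for each pair $(i,j)$ of $G_n$, on which
$V_n$ and $c_n$ are affine. The interval of $(i,j)$ has length
$w_iw_j\,g_n(i,j)/g_n(w_n)$, where $w=w_n$, and at its ends $c_n$ takes the values
$\xi_i$ and $\xi_j$.
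\end{lem}

\begin{proof}
Let $\theta'$ be the argument of $\Pi$ at $z_n$. The equation $g_n(z_n)=0$ reads
\[
\theta'+\frac{g_n(\Pi(\theta'))}{\tau g_n(w_n)}=\Phi_n .
\]
The left side is piecewise affine in $\theta'$, with slope
$g_n(i,j)/g_n(w_n)>0$. So it can be inverted. Put $V_n(\Phi_n)=M_n\Pi(\theta')$ and
$c_n=H_{n+1}\circ V_n$. At the ends of the interval of $(i,j)$ we have $b=0$ or
$a=0$, and $H_{n+1}/H_n$ equals $\xi_i$ or $\xi_j$ accordingly.
\end{proof}

These are the functions $c_n$ in (\ref{eq:drift}). In particular $\chi$ depends
continuously on the game. By (J4), no piece of $c_n$ is constant.

\begin{lem}\label{l:slow}
There are $\kappa_0<1$ and linear functions $r_n$ on $Z_n$, with $r_n(e_n)=1$,
such that along orbits near $\Gamma$
\[
r_{n+1}(z_{n+1})=\lambda_{n+1}r_n(z_n)+O(h_n),\qquad
|\hat z_n-e_n|\le C\kappa_0^n|\hat z_0-e_0|+C\sum_{j\le n}\kappa_0^{n-j}\rho_j .
\]
\end{lem}

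\begin{proof}
Fix linear projections $z\mapsto\bar z$ from $Z_n$ to $W_n$. By
(\ref{eq:entry}), $\bar z_{n+1}=M_{n+1}\bar z_n+O(h_n)$. Let $r_n(z)$ be the
component of $\bar z$ along $e_n$ in the invariant splitting given by (J3). This
gives the first estimate. In suitable norms $M_{n+1}/\lambda_{n+1}$ contracts
the complementary subspaces. So $D_n=\|\bar z_n/r_n(z_n)-e_n\|$ satisfies
$D_{n+1}\le\kappa_0D_n+C\rho_n$, which gives the second.
\end{proof}

Thus an orbit stays near $\Gamma$ while $\rho_n$ stays small, and converges to
$\Gamma$ if moreover $\rho_n\to0$. Also $\tilde\rho_n=h_n/r_n(z_n)$ satisfies
\begin{equation}\label{eq:step}
\tilde\rho_n\asymp\rho_n,\qquad
\log\tilde\rho_{n+1}=\log\tilde\rho_n+\log\frac{c_n(\Phi_n)}{\lambda_{n+1}}+O(\rho_n).
\end{equation}

\section{The random walk near a jitter cycle}\label{s:walk}

We now show that the phases $\Phi_n$ are almost independent and uniformly
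distributed modulo one.

\subsection{Steep segments and loops}

Consider a straight segment of states, contained in one quadrant of $(a,b)$,
whose beliefs are close to leg $n$ and bounded away from its end $e_n$. Put
$h=H_n$ and $\rho=h/s$. We call the segment \emph{$K$-steep} if along it
\[
|d\hat z|\le K|d\rho|\quad\mbox{and}\quad|d\log h|\le K|d\log\rho| .
\]
Segments in a fixed direction with $ds=0$ and $dh\neq0$ are steep, so each
quadrant is foliated by steep segments. A \emph{cell} of a steep segment is a
part of the form $\{j\le\Phi_n<j+1\}$ with $j\in\mathbb Z$. It is a \emph{loop} if
$\Phi_n$ runs over the whole of this interval, and \emph{incomplete} otherwise.

\begin{lem}\label{l:steep}
There is $K_0$ such that, for each $K$, every $K$-steep segment on which $\rho$
is small enough has the following properties.
\begin{enumerate}
\item $d\Phi_n/d\log\rho\asymp1/\rho$. In particular at most two cells are
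incomplete.
\item On a cell, $\rho$ and the density of length with respect to $\Phi_n$ are
constant up to a factor $1+O(\rho)$.
\item Each cell consists of at most five intervals, which $z\mapsto z_n$ maps
linearly onto $K_0$-steep segments for leg $n+1$. On these,
$d\Phi_{n+1}/d\Phi_n\asymp1/\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{eq:phase}), $\Phi_n=\ell(\hat z)/\rho$ with $\ell$ linear. We have
$\ell(\hat z)\asymp1$, because the time to the end of the leg is $\asymp s$.
Steepness gives $d\Phi_n=-(\ell/\rho)(1+O(\rho))\,d\log\rho$, which proves 1.
Hence, per unit of $\Phi_n$,
\begin{equation}\label{eq:small}
d\log\rho,\ d\log h,\ d\log s=O(\rho),\qquad d\hat z=O(\rho^2).
\end{equation}
Along the segment $\Phi_n$ is a ratio of affine functions with denominator $h$.
So its derivative with respect to length is a constant times $h^{-2}$, which
proves 2.

Cut the cell where $V_n$ has a break. On each part $z_n$ is linear in $z$, by
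(\ref{eq:entry}). We have $z_n/s=M_n\zeta/s+\rho V_n(\Phi_n)$, and by
(\ref{eq:small}) this has derivative $\rho(V_n'+O(\rho))$. So per unit of
$\Phi_n$ we get $|d\hat z_n|\le C\rho$ and $d\log s_n=O(\rho)$, while
\[
d\log h_{n+1}=c_n'/c_n+O(\rho).
\]
Since $c_n'\neq0$, the image is steep. The constant $K$ enters only the error
terms, so for small $\rho$ the new constant does not depend on $K$. The last
assertion follows by applying 1 to the image.
\end{proof}

Pulling back the cells of successive images, we get nested partitions of the
initial segment into intervals. We call these the cells, and loops, of successive
generations. The maps involved are linear, so they preserve ratios of lengths.

\begin{lem}\label{l:growth}
On a steep segment, almost every point whose orbit stays close to $\Gamma$ lies
in loops of infinitely many generations, and these shrink to the point.
\end{lem}

\begin{proof}
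Let $\bar\rho$ be a small upper bound for $\rho$. Each cell contains at most ten
incomplete cells of the next generation, and each step expands the phase by at
least $1/(C\bar\rho)$. So the points of a given cell which lie in incomplete
cells for the next $j$ generations occupy a set of phases of length at most
$(10C\bar\rho)^j$. This tends to zero, and there are only countably many cells.
The expansion also shows that nested cells shrink.
\end{proof}

By the Lebesgue density theorem we obtain the following \emph{density
principle}. Let $Y$ be a measurable set of points of a steep segment whose orbits
stay close to $\Gamma$. If $Y$ fills at most half of every sufficiently late
loop about each of its points, then $Y$ has length zero.

\subsection{Comparison with independent phases}

Let $\psi_0,\psi_1,\dots$ be independent and uniform on $[0,1)$. For
$0<R_0\le\eta$ define
\[
R_{n+1}=R_n\,c_n(\psi_n)/\lambda_{n+1},\qquad
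\nu=\inf\{n: R_0+\dots+R_n>\eta\}.
\]
Observed once per lap, $\log R_n$ is a random walk whose steps are bounded and
have mean $\chi$ and variance $\varsigma^2$.

\begin{prop}[The amplitude follows a random walk]\label{p:walk}
Let $\eta$ be small. Let $Q$ be a loop for leg $0$ on which $|\hat z_0-e_0|\le\eta$,
and let $R_0\le\eta$ be a value of $\rho_0$ on $Q$. A uniformly distributed point
of $Q$ can be coupled with $(\psi_n)$ so that the following holds with
probability at least $1-C\eta$. For all finite $n\le\nu$, the point lies in a
loop of generation $n$, we have $|\hat z_n-e_n|\le C\eta$, and
\[
C^{-1}R_n\le\rho_n\le CR_n .
\]
\end{prop}

\begin{proof}
We reveal the nested cells containing the point one at a time. Suppose that the
cell of generation $n$ is a loop. By Lemma~\ref{l:steep}, the conditional law of
$\Phi_n \bmod 1$ is within $O(\rho_n)$ of the uniform law in total variation.
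Each cell of the next generation has $\Phi_n$-length $O(\rho_n)$, and at most ten
of them are incomplete. So we can draw $\psi_n$ independently of the past, and
the next cell with its correct conditional law, in such a way that with
probability $1-O(\rho_n)$ this cell is a loop on which
$\Phi_n=\psi_n+O(\rho_n)$ modulo one. Call the opposite event a failure.

Up to the first failure, (\ref{eq:step}) gives
\[
\log(\tilde\rho_n/R_n)=\log(\tilde\rho_0/R_0)+O(\rho_0+\dots+\rho_{n-1}).
\]
By induction the last term is $O(\eta)$ for $n\le\nu$, and Lemma~\ref{l:slow}
keeps the orbit within $C\eta$ of $\Gamma$. The probability of a failure before
$\nu$ is at most $C\,\E\sum_{n<\nu}R_n\le C\eta$.
\end{proof}

If $\chi<0$ then $\sum R_n/R_0$ is almost surely finite, by the strong law of
large numbers. Therefore
\begin{equation}\label{eq:never}
\mathbb P(\nu=\infty)\to1\quad\mbox{as }R_0/\eta\to0\qquad(\chi<0).
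\end{equation}

\section{Proof of Theorem~\ref{thm:drift}}

Suppose that $\chi<0$. Take a ball of radius $r$ in $\Sigma$ about a point of
$\Gamma$ which is not a corner, and foliate each quadrant by parallel steep
segments. A cell has length $O(r^2)$ by (\ref{eq:small}), so loops fill a
fraction $1-o(1)$ of the ball. By Proposition~\ref{p:walk} and (\ref{eq:never}),
a fraction at least $1-C\eta-o(1)$ of each loop lies in $\B$. Letting $r\to0$ and
then $\eta\to0$ proves the first assertion of (a).

When the coupling succeeds and $\nu=\infty$, we have
$\log N_j=-\log R_{jd}+O(1)$. The formula in (a) is then the law of the iterated
logarithm for the random walk. So if $\U$ is small, at least half of every loop
in $\U$ converges to $\Gamma$ and satisfies this formula. Neither property depends
on an initial part of the orbit. The density principle and Fubini's theorem give
the rest of (a).

Suppose next that $\chi\ge0$. Fix a small $\eta$, let $R_0<\eta^2$, and let $\nu'$
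be the first multiple of $d$ with $R_{\nu'}\ge\eta^2$. Almost surely
$\nu'<\infty$. By Jensen's inequality $m=\E(R_d/R_0)>1$, and optional stopping
gives
\[
(m-1)\,\E\sum_{jd<\nu'}R_{jd}\le\E R_{\nu'}\le C\eta^2 .
\]
Hence $\mathbb P(\nu\le\nu')\le C\eta$, by Markov's inequality. So in each loop
close enough to $\Gamma$, at least half of the points later have
$\rho_n\ge\eta^2/C$. Apply the density principle to the set of points of $\B$
with $\rho_n<\eta^2/C$ for all $n\ge n_0$, and take the union over $n_0$. This
proves (b).

Finally, the set of beliefs whose orbits stay in $\overline\U$ is closed. If it
had interior, it would contain a loop, by Lemma~\ref{l:growth}. By
Lemma~\ref{l:steep}, every loop contains a loop of the next generation on which
$c_n(\Phi_n)=\max c_n-O(\rho_n)$. Under the hypothesis of (c), (\ref{eq:step})
shows that $\rho_n$ grows geometrically along such a nested sequence. This
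contradiction proves (c). \qed

\section{Two cyclic games and the proof of Theorem~\ref{thm:rps}}\label{s:cyclic}

Let $d$ be even. In a \emph{cyclic game} the rows are the even residues modulo
$d$, the columns are the odd residues, and strategy $i$ earns $u(i-j)$ against
strategy $j$. We take $G_n=\{n,n+1,n+2,n+3\}$, so that $n$ is replaced by $n+4$ at
the end of leg $n$. The shift $i\mapsto i+1$ is a symmetry which exchanges the
players, so it is enough to look at one leg.

\subsection{Rock-Paper-Scissors}

The game (\ref{eq:rps}) is the cyclic game with $d=6$, $u(1)=1$, $u(3)=0$ and
$u(-1)=-2$, if strategies are named by their residues modulo $3$. Here
$\pi_2-\pi_0$ changes at rates $3,-2$ against columns $1,3$, and $\pi_3-\pi_1$ at
rates $-1,3$ against rows $0,2$. So $G_0$ is of matching pennies type. The function
$g_0=\pi_4-\pi_0$ changes at rates $2,1$ against columns $1,3$, so (J1) holds. We
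find
\[
\begin{array}{c|cc|cc}
\mbox{strategy}&0&2&1&3\\ \hline
\mbox{weight in }w_0&3/4&1/4&2/5&3/5\\
\xi&2&1&1/3&3/2
\end{array}
\]
and so (J4) holds.

Along $w_0$ strategy $4$ gains on $0$ and $2$ at rate $7/5$, and along $w_{-1}$ it
loses at rate $7/4$. Put $T_n=(5/4)^n$. Then $T_{n-1}w_{n-1}+T_nw_n$ gives equal
scores to the three strategies $n,n+2,n+4$, and hence so does $\sum_{j\le n}T_jw_j$.
At this state the opponent's strategy $n+5$ is behind the other two by
$\frac74T_n$. This gives (J2) with $\lambda_n=5/4$. At each corner one player's
mixed strategy is uniform, and the other's is a cyclic permutation of
$(25,16,19)/60$. The space $W_0$ is spanned by $e_0$ and the Nash equilibrium. The
latter is fixed by every $M_n$, so (J3) holds.

By Lemma~\ref{l:entry}, the four intervals of $c_n$ have end values and lengths
\[
(1,\tfrac13):\ \tfrac17,\qquad(2,\tfrac13):\ \tfrac37,\qquad
(1,\tfrac32):\ \tfrac3{28},\qquad(2,\tfrac32):\ \tfrac9{28}.
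\]
The mean of $\log$ between $\xi$ and $\xi'$ is
$(\xi\log\xi-\xi'\log\xi')/(\xi-\xi')-1$. Hence
\[
\int_0^1\log c_n=\frac{171\log2-34\log3}{70}-1=0.1596\ldots<0.2231\ldots=\log\frac54 .
\]
So $\chi<0$, while $\max c_n=2>5/4$. Both inequalities persist under
perturbation. After $j$ laps $\log s=j\log\Lambda+o(j)$, so
$\gamma=-\chi/\log\Lambda$. This proves Theorem~\ref{thm:rps}. \qed

\subsection{A long cycle}

The building block for Theorem~\ref{thm:main} is the cyclic game with $d$ large,
\[
u(-3)=4,\quad u(-1)=7,\quad u(1)=6,\quad u(3)=9,
\]
and $u=0$ elsewhere.

\begin{prop}\label{p:long}
For large $d$ the $G_n$ form a jitter cycle $\Gamma$ with $\chi<0$ and
$\max c_n=3$. Here $\lambda_n=\lambda$ tends to a limit in $(2,3)$ as
$d\to\infty$. At each corner, the strategies which are not best responses are
behind by an amount which is bounded below independently of $d$.
\end{prop}

\begin{proof}
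Now $\pi_2-\pi_0$ changes at rates $-1,3$ against columns $1,3$, and $\pi_3-\pi_1$ at
rates $3,-1$ against rows $0,2$. The function $g_0$ increases at rate $2$ against
both columns. Strategies $0,1,2,3$ have weights $\frac14,\frac34,\frac34,\frac14$
in $w_0$, and $\xi=1,3,1,\frac13$. So (J1) and (J4) hold, $\max c_n=3$, and
$\int c_n=5/3$. Once we know that $\lambda>2$, Jensen's inequality gives $\chi<0$.

Let $\bar u(i)$ be four times the payoff of $i$ against $w_0$. For $i=-3,\dots,6$
it equals
\[
4,\ 12,\ 19,\ 25,\ 27,\ 25,\ 27,\ 33,\ 27,\ 9,
\]
and for the other residues it vanishes. The score of $i$ at the state
$4\sum_{j\ge0}\mu^jw_{-j}$ is $P_i=\sum_{j\ge0}\bar u(i+j)\mu^j=\bar u(i)+\mu P_{i+1}$.
Put
\[
f(\mu)=\sum_jf_j\mu^j=P_2-P_4=-8+24\mu^2+27\mu^3+9\mu^4+O(\mu^{d-7}),
\]
where the coefficients are bounded independently of $d$. The quartic has a simple
zero $\mu_*\in(\frac13,\frac12)$, and by the triangle inequality no other zero with
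$|\mu|\le\mu_*$. Fix $\mu_1<1$ slightly larger than $\mu_*$. For large $d$,
Rouch\'e's theorem shows that $f$ has exactly one zero $1/\lambda$ in
$|\mu|\le\mu_1$. It is real and simple, and tends to $\mu_*$. Cauchy's estimate gives
\begin{equation}\label{eq:inverse}
\frac{1-\lambda\mu}{f(\mu)}=\sum_j\beta_j\mu^j,\qquad|\beta_j|\le C_0\mu_1^{-j}.
\end{equation}
From now on $C_0$ denotes constants which do not depend on $d$.

At $\mu=1/\lambda$ the recursion for $P_i$ gives $P_1=P_3\ge27+33\mu$ and
$P_0=P_2=P_4\ge33$. It also gives $P_{-1}=P_1-8$, $P_{-2}<P_0-13$ and
$P_{-3}<P_1-23$, and as $d\to\infty$ we have $P_5=27+9\mu+o(1)$ and $P_6=9+o(1)$.
The remaining $P_i$ are at most $\mu P_{-3}<\min(P_0-25,P_1-23)$. This proves (J2)
and the last assertion.

For (J3), take $\zeta\in W_0$. Its images have the form
$\zeta+\sum_{j=1}^nT_jw_j$. Since $\pi_{n+2}=\pi_{n+4}$ on $W_n$, the sequence
$\sum_{j<n}f_jT_{n-j}$ is bounded. So $\sum T_n\mu^n$ has no singularity in
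$|\mu|\le\mu_1$ other than a simple pole at $1/\lambda$. The $n$-th image is
therefore $\mbox{const}\cdot\lambda^ne_n+O(\mu_1^{-n})$, which proves (J3).
\end{proof}

The last paragraph applies unchanged when the game is a subgame of a larger one.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The game}

Let $\Gamma$ be the cycle of Proposition~\ref{p:long}. Row $4$ is used only along
legs $1,\dots,4$, so its weight $\epsilon$ in $e_0$ satisfies
$0<\epsilon\le C_02^{-d}$. Define a linear function of $x$ by
\[
\Psi=q(\pi_3-\pi_1)-x_4+(\epsilon-\delta)s .
\]
We shall add a column whose score is $\pi_3+\Psi$.

Fix $q\in(0,\frac14)$, independent of $d$, so small that for $\delta=0$ this column
is behind the best column at every point of $\Gamma$ other than $e_0$. This is
possible for the following reasons. On legs $-1,0,1$ we have $\pi_3\le\pi_1$, and
$x_4>\epsilon s$ except at $e_0$. On legs $2,3,4$ we have $x_4\ge s/8$. On the other
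legs column $3$ is behind by at least $s/C_0$. Finally $|\pi_3-\pi_1|\le9s$.

The game consists of $k$ copies of the cyclic game, called \emph{blocks} and
numbered $1,\dots,k$, together with rows $I_0,\dots,I_k,I_*$ and columns
$J_0,\dots,J_k,J_*$. Block $k+1$ means block $1$. Let $z^\circ=(x^\circ,y^\circ)$ be
the midpoint of leg $0$ of $\Gamma$, and let $P^\circ$ and $Q^\circ$ be the highest
row and column scores there. The payoffs depend on a large number $L$ and on
$\omega\in\{0,1\}$. All payoffs not listed below are $-3$.

\begin{itemize}
\item Within each block the payoffs are those of the cyclic game.
\item Against a column of block $m$, row $I_m$ earns $-1$ and row $0$ of block
$m+1$ earns $-2$. In addition, every row of block $m+1$ loses $\omega$ against
column $3$ of block $m$.
\item Against row $i$ of block $m$, column $J_m$ earns $u(3-i)+\Psi(i)$, and
column $3$ of block $m+1$ earns $-2$.
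\item Against $J_m$, $0\le m\le k$, the rows of block $m+1$ earn what they earn
against $y^\circ$ in their own block. Row $I_m$ earns $P^\circ-1/L$. If $m\ge1$,
row $0$ of block $m$ earns $0$.
\item Against $I_m$, $0\le m\le k$, the columns of block $m+1$ and $J_{m+1}$ earn
what they earn against $x^\circ$ in block $m+1$. Column $J_m$ earns $Q^\circ$.
\item $I_0$ earns $20/p_0$ against $J_*$, and $J_0$ earns $20/p_0$ against $I_*$.
\end{itemize}

The parameters are chosen in the following order: $d$ large, then $\omega$, then
$\delta>0$ small, then $L$ large. The choice of $d$ does not depend on $p_0$, and
$N=k(d/2+1)+2$. Constants $C$ may depend on $d$ but not on $\delta$ or $L$. Put
$\vartheta=L^{-1/2}$.

Last of all, we allow \emph{every} payoff to be perturbed, by an amount which is
small compared with all these choices. What follows applies to each perturbed game.
The effect of the perturbation is absorbed in the error terms $O(\vartheta)$
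and $o(1)$.

Each block $m$ carries a jitter cycle $\Gamma_m$ of the whole game, with negative
drift. Indeed $J_m$ is strictly behind on $\Gamma_m$, because $\delta>0$. The other
strategies outside the block earn negative payoffs against it, while those inside
earn non-negative ones.

\subsection{Play within a block}

An \emph{entrance} to block $m+1$ is a state whose belief is within $\vartheta$ of
$(I_m,J_m)$, and at which both players have a best response in block $m+1$. As far
as block $m+1$ and $J_{m+1}$ are concerned, the pair $(I_m,J_m)$ is equivalent to
$z^\circ$, and in this subsection we count it as $z^\circ$. Then an entrance is
$O(\vartheta)$-close to the midpoint of leg $0$.

After an entrance to block $m$, play stays in the block until $J_m$ becomes a best
response. We call this event the \emph{alarm}. The \emph{formal orbit} is the one
obtained by ignoring the alarm.

Fix $\lambda_*\in(2,1/\mu_*)$ and $\kappa\in(0.9,1)$ with $\kappa\lambda_*\mu_1>1$,
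and put
\[
\rho^*_n=\vartheta+\max_{0\le j\le n}\kappa^j\rho_{n-j}.
\]

\begin{lem}\label{l:track}
As long as $\rho_n^*$ remains small, a formal orbit follows the legs in order,
$s_n\ge\lambda_*s_{n-1}$, and $|\hat z_n-e_n|\le C\rho_n^*$. If $d$ divides $n$,
then at $z_n$
\begin{equation}\label{eq:noise}
|x_4-\epsilon s|\le\big(C_0\,d\,(2\kappa)^{-d}\rho_n^*+C\vartheta\big)s .
\end{equation}
\end{lem}

\begin{proof}
Let $T_j$ be the duration of leg $j$, where before the entrance we use the exact
orbit along $\Gamma$. Then $s_n=\sum_{j\le n}T_j$. By (\ref{eq:leg}),
$z_n=\sum_{j\le n}T_jw_j$ up to two kinds of error. One has size
$C_0\vartheta s_n$. The other has size $C_0h_j$ for each leg $j\ge0$, and is supported
on $G_j$.

Assume inductively that $T_j\ge\lambda_*T_{j-1}$ for $j<n$. Since
$|\pi_{n+2}-\pi_{n+4}|\le C_0h_n$ at $z_n$, the numbers $F_n=\sum_jf_jT_{n-j}$ satisfy
$|F_n|\le C_0\rho_n^*s_n$. They vanish for $n<0$. By (\ref{eq:inverse}),
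\[
|T_n-\lambda T_{n-1}|=\Big|\sum_j\beta_jF_{n-j}\Big|
\le C_0\rho_n^*s_n\sum_j(\kappa\lambda_*\mu_1)^{-j}\le C_0\rho_n^*s_n .
\]
This continues the induction. Summing these estimates gives
\[
|T_{n-j}-\lambda^{-j}T_n|\le C_0\,j\,(2\kappa)^{-j}\rho_n^*s_n .
\]
So $z_n$ is within $C_0\rho^*_ns_n$ of $T_n\sum_j\lambda^{-j}w_{n-j}$, which is a
multiple of $e_n$. In particular the next leg is followed as well.

If $d$ divides $n$, then $x_4-\epsilon s$ vanishes at $e_n$. Only the legs $n-j$ with
$j\ge d-4$ contribute to the error in $x_4$, and $\epsilon\le C_02^{-d}$. This gives
(\ref{eq:noise}).
\end{proof}

The small factor in (\ref{eq:noise}) is the reason for using a long cycle. It
prevents the errors accumulated in the past from hiding a large amplitude.

\begin{lem}\label{l:alarm}
Until the alarm, $\rho_n\le C\delta$. The alarm can occur only along a leg $n$
divisible by $d$, while $(0,3)$ is played, and with $\rho_n\ge\delta/C$. The actual
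belief is then within $O(\delta)+o(1)$ of the corner $e_0$ of $\Gamma_m$, where
$o(1)\to0$ as $L\to\infty$.
\end{lem}

\begin{proof}
By the choice of $q$, an orbit close to the cycle can raise the alarm only near
$e_0$. The rates of $\Psi$ against rows $0,2,4$ are
\[
3q+\epsilon-\delta>0,\qquad-q+\epsilon-\delta<0,\qquad3q-1+\epsilon-\delta<0 .
\]
So $\Psi$ decreases along leg $1$. Along leg $0$ it has one peak in each round, at
the end of the pair $(0,3)$, where $\pi_3-\pi_1=h/3$. Successive peaks rise by
$(\epsilon-\delta)\tau h$, which is less than $qh/12$ for large $d$. While column $1$
is played, $\Psi$ is therefore below its previous peak. Hence the alarm occurs
exactly when $\Psi$ first reaches zero, and this happens during $(0,3)$.

We claim that $\rho_n\le8\delta/q$ whenever a leg $n$ divisible by $d$ is completed
without an alarm. This holds for $n=0$, since $\rho_0=O(\vartheta)$. Suppose that it
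holds for the earlier laps. Since $\max c_n=3$ and $\lambda_*>2$, we have
$\rho_{j+1}\le\frac32\rho_j$. Thus $\rho_n^*\le\vartheta+(3/2)^d\,8\delta/q$. As
$2\kappa>3/2$, we can choose $d$, and later $L$, so that (\ref{eq:noise}) gives
$|x_4-\epsilon s|\le\delta s/2$. The last peak of $\Psi$ is then at least
$qh_n/4-2\delta s_n$. It is negative, so the claim follows, and with it the first
assertion.

Conversely, by (\ref{eq:noise}), an alarm requires $\delta\le C\rho_n^*$. Since
$\vartheta\ll\delta$ and all $\rho_j\le C\delta$, there is a bounded $j$ with
$\rho_{n-j}\ge\delta/C$. Consecutive $\rho_j$ are comparable, so
$\rho_n\ge\delta/C$. Since $\rho_0=O(\vartheta)$, this forces $n\to\infty$ as
$L\to\infty$. Play before the entrance is then a fraction $o(1)$ of the total, and
the last assertion follows from Lemma~\ref{l:track}.
\end{proof}

Lemma~\ref{l:steep} and Proposition~\ref{p:walk} apply to formal orbits. Their proofs
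used closeness to $\Gamma$ only to know that the legs are followed, that each takes a
time $\asymp s$, and that $r_n(z_n)\asymp s_n$. Lemma~\ref{l:track} gives all three.
For the last, note that in the unperturbed game the vector $(I_m,J_m)-z^\circ$ is
fixed by the projections $M_n$ of block $m+1$, and so is annihilated by $r_n$.

\subsection{From one block to the next}

\begin{lem}\label{l:bridge}
For a suitable $\omega$ the following holds. After an alarm in block $m$, the orbit
reaches an entrance to block $m+1$. In a cell for a leg $n$ divisible by $d$, the
points which raise the alarm along this leg form at most $C$ intervals. Each of
these is mapped linearly onto a $C$-steep segment of entrances, and the new phase
$\Phi'$ satisfies $d\Phi'/d\Phi_n\asymp\delta L$.
\end{lem}

\begin{proof}
\emph{The itinerary.} Mark the strategies of block $m+1$ with a prime, and scale so
that $s=1$ at the alarm. Up to $o(1)$, the score of $I_m$ is then $-1$, that of $0'$ is
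$-2-\omega y_3$, and that of the other primed rows is $-3-\omega y_3$. The score of
$3'$ is $-2$ and that of the other primed columns is $-3$. Play goes through three
stages.

First $(0,J_m)$ is played. Against row $0$, column $J_m$ earns more than any other
column. Against $J_m$, the only rows which earn more than row $0$ are $I_m$ and some
primed rows, and the latter gain on $I_m$ at rate at most $1/L$. So $I_m$ takes over
after a time $\asymp1$.

Next $(I_m,J_m)$ is played. Columns $1'$ and $3'$ keep their distance behind $J_m$,
and all other columns fall behind at a definite rate. Only the rows $0'$ and $2'$
gain on $I_m$. Row $0'$ takes over at time $L(1+\omega y_3+o(1))$, with $2'$ behind it
by $1+o(1)$.

Finally $(0',J_m)$ is played. Columns $3'$ and $1'$ gain on $J_m$ at rates $12$ and
$9$, and $3'$ starts ahead of $1'$. So $3'$ takes over after a time $\asymp1$.

We have reached an entrance $z'$, which is a linear function of the state $z$ at the
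alarm. Its belief is $(I_m,J_m)+O(1/L)$, and has derivative $O(1/L)$ with respect to
$z$. Its amplitude $h'\asymp1$ and its total time $s'$ are linear in $z$. Restricted
to block $m$, as $L\to\infty$ and $\delta\to0$,
\begin{equation}\label{eq:limit}
s'/L\to s+\omega y_3,\qquad h'\to h_\infty ,
\end{equation}
where the linear function $h_\infty$ does not depend on $\omega$. The other
coefficients of $s'/L$ and $h'$ are bounded.

\emph{The intervals.} Now scale so that $s=1$ at the start of the leg. The $j$-th peak
of $\Psi$ occurs after a time $\tau h(j-\theta+\mbox{const})$, with $j\rho=O(1)$. By
(\ref{eq:small}), its height varies by $O(\rho)$ over the cell. Successive peaks differ
by $\asymp\rho$. So the round in which the alarm occurs takes at most $C$ values. The
points with a given itinerary are defined by linear inequalities, so they form an
interval, on which the flow is linear.

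\emph{Steepness.} Differentiate (\ref{eq:leg}) with respect to $\Phi_n$ at fixed $t$.
By (\ref{eq:small}) the result is
\[
\frac{t\,dh}{h}(w_0-\dot z)+O(\rho^2),\qquad\mbox{where }\frac{t\,dh}{h}\asymp\rho\asymp\delta .
\]
The variation of the alarm time adds the multiple of $\dot z$ which keeps $\Psi=0$. So
the state at the alarm moves with speed $\asymp\delta$ in the direction $v+O(\delta)$,
where
\[
v=w_0-\frac{\epsilon}{3q+\epsilon}\,\dot z
\]
and $\dot z$ is the pair $(0,3)$. By (\ref{eq:limit}), the derivative of $\log(h'/s')$
in this direction tends to
\[
\frac{h_\infty(v)}{h_\infty(e_0)}-\frac{s(v)+\omega y_3(v)}{1+\omega y_3(e_0)} .
\]
As $d\to\infty$ we have $y_3(v)/s(v)\to\frac14$ and $y_3(e_0)\to\frac14(1-\mu_*)$. So
the displayed number takes different values for $\omega=0$ and $\omega=1$. Choose
$\omega$ so that it is not zero.

Put $\rho'=h'/s'\asymp1/L$. Per unit of $\Phi_n$ we now have $d\log\rho'\asymp\delta$,
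$d\log h'=O(\delta)$ and $d\hat z'=O(\delta/L)$. Undoing the scaling changes $d\log h'$
by $O(\delta)$, by (\ref{eq:small}). So the image is $C$-steep, and
Lemma~\ref{l:steep} gives $d\Phi'/d\Phi_n\asymp\delta L$.
\end{proof}

\subsection{The basins}

Take a steep segment of entrances. We define its cells of successive generations as
before, but now also cut at the ends of the intervals of Lemma~\ref{l:bridge}, and
follow orbits from block to block. Each cell contains at most $C$ incomplete cells of
the next generation. If $L\ge\delta^{-3}$, each step expands the phase by at least
$1/(C\delta)$. So the proof of Lemma~\ref{l:growth} applies to the whole segment:
almost every point lies in arbitrarily short loops. We prove three facts about these
loops.

\medskip\noindent
\emph{1. At least $9/10$ of a loop of entrances to block $m$ converges to $\Gamma_m$.}

Apply Proposition~\ref{p:walk} with $\eta=\delta^2$. Here $R_0=O(\vartheta)$, so
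(\ref{eq:never}) applies for large $L$. With probability at least $9/10$, the formal
orbit has $\rho_n\le C\delta^2$ for all $n$, and $\rho_n\to0$. By Lemma~\ref{l:alarm}
there is then no alarm. Play before the entrance eventually becomes negligible, and
the orbit converges to $\Gamma_m$ by Lemmas~\ref{l:track} and~\ref{l:slow}.

\medskip\noindent
\emph{2. At least half of any loop converges to one of the cycles.}

Apply Proposition~\ref{p:walk} to the formal orbits with $\eta=\sqrt\delta$. Here
$R_0\le C\delta$, so (\ref{eq:never}) applies for small $\delta$. In the proof of the
proposition, count it as a further failure if the point raises the alarm along leg $n$
and lands in an incomplete cell of entrances. By Lemma~\ref{l:bridge} this has
conditional probability at most $C/(\delta L)$. It is possible only if
$\rho_n\ge\delta/C$, so the bound $O(\rho_n)$ for a failure still holds. Hence at least
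$9/10$ of the loop either converges without an alarm, or is carried by its next alarm
into a loop of entrances. Now use 1.

\medskip\noindent
\emph{3. Every loop in block $m$ contains a loop of entrances to block $m+1$.}

Fix $c_*\in(\lambda,3)$, and choose successive loops on which $c_n(\Phi_n)>c_*$. Along
these, $\rho_n$ grows geometrically. No alarm occurs while $\rho_n<\delta/C$, so we
reach a loop $Q$ in block $m$ with $\rho\asymp\delta$. There is an $n_0$, independent of
$\delta$ and $L$, such that $n_0$ further phases of this kind would violate the bound
$\rho_n\le C\delta$ of Lemma~\ref{l:alarm}. By Lemma~\ref{l:steep}, the formal orbits
with such phases fill a fraction at least $1/C$ of $Q$. All these points raise the
alarm within $n_0$ legs. As in 2, the points which do so without landing in a loop of
entrances fill a fraction $O(\delta)$ of $Q$. So some point lands in such a loop.

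\medskip
By 2 and the Lebesgue density theorem, almost every point of the segment converges to
one of the cycles. The segment contains a loop, so by 3 and 1 it meets every basin in a
set of positive length. By Fubini's theorem, the same two conclusions hold, with volume
in place of length, for every open set of entrances.

It remains to start from a belief in $\Sigma(p_0)$. Apart from the two entries
$20/p_0$, all payoffs lie between $-4$ and $10$. So $I_0$ and $J_0$ are the best
responses, with leads of at least $1$. The pair $(I_0,J_0)$ is played for a time of at
least $L/2$, until row $0$ or row $2$ of block $1$ takes over. Column $1$ or $3$ of
block $1$ follows after a time which is bounded independently of $L$, just as in the
last two stages in Lemma~\ref{l:bridge}. For large $L$ the orbit is now at an entrance to
block $1$.

Outside finitely many hyperplanes, all switches up to this point are transversal and
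occur one at a time. The flow is then locally an invertible affine map onto an open set
of entrances. So both conclusions carry over to $\Sigma(p_0)$. Later switches also occur
one at a time, outside countably many hyperplanes, so almost every orbit is unique. This
proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The random walk suggested in \cite{vSS} is a genuine one, and its drift is an elementary
function of the payoffs and of the growth factor of the cycle. When the drift is negative,
fictitious play can converge to an unstable cycle along which both players are permanently
indifferent. Several such cycles can share the space of beliefs so finely that the outcome
of learning cannot be predicted, and this survives all small changes of the payoffs.

Three questions remain. We do not know whether the hexagon of Theorem~\ref{thm:rps}
attracts almost every belief in the game (\ref{eq:rps}). We have made no attempt to keep
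the games of Theorem~\ref{thm:main} small, and do not know the least size for which basins
can be intermingled. Finally, all our results concern continuous time, and the expansion
along segments on which they rest has no direct analogue in discrete time.

\end{document}
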